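# Node Overlap Removal in $O(n\log n)$ Time with Displacement at Most the Padded Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layout adjustment moves $n$ rectangular nodes apart while keeping the sum of their squared displacements small. Dwyer, Marriott and Stuckey gave a heuristic that takes $O(n\log n)$ time if each node overlaps a bounded number of others. We remove that assumption and prove a guarantee on the displacement. Fix any $\gamma\in(0,1]$. Our deterministic algorithm takes $O(n\log n)$ time on a real RAM with floor and returns an overlap-free layout. Its cost is no greater than that of the best layout in which all nodes are separated by a gap of $\gamma$ times the largest node side. We also show that the gap cannot be dropped from this comparison. Without it, the optimum is NP-hard to approximate within $n^{1-\varepsilon}$, even when all sides lie between 1 and 9 and each node overlaps at most two others. The constant in the running time is doubly exponential in a power of $1/\gamma$, so the result is theoretical.

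**Keywords:** graph layout, overlap removal, approximation algorithms, resource augmentation

## 1 Introduction

A drawing computed for point-sized nodes often becomes unreadable once labels are attached. The usual remedy, going back to Misue et al. [2], is to push the nodes apart afterwards while disturbing the drawing as little as possible. Marriott et al. [3] studied this as an optimization problem: minimize the sum of squared displacements, subject to no two nodes overlapping.

Dwyer, Marriott and Stuckey [1] made that approach fast. They replace the non-overlap conditions by horizontal and vertical separation constraints and treat one dimension at a time. If a node overlaps at most $k$ others, they generate the constraints in $O(nk(\log n+k))$ time, and for constant $k$ their whole heuristic takes $O(n\log n)$ time. They also give an exact solver, but it is exact only for the constraints that were generated. Example 1 below shows that the choice of constraints alone can lose a factor $\Omega(n^2)$.

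Later methods use proximity graphs [4], spanning trees [5] or stochastic gradient descent [6], and their quality has been assessed experimentally; see also [7]. The guarantees we know of concern other versions of the problem. When the orthogonal ordering must be preserved, minimizing displacement is NP-hard [8], although the version with diamond-shaped nodes is a linear program [9], and the area can be approximated within a constant [10]. Demaine et al. [11] separate equal disks with the largest displacement within an additive constant of optimal. Honorato-Droguett et al. [12] give exact one-dimensional algorithms for total distance and prove strong NP-hardness for squares.

This paper has two results. The main one, Theorem 5, is an algorithm that takes $O(n\log n)$ time however heavily the nodes overlap. It returns an overlap-free layout of cost at most $\mathrm{OPT}_\gamma$. This is the true two-dimensional optimum when nodes must be separated by $\gamma$ times the largest node side, for an arbitrarily small fixed $\gamma>0$. Drawings normally include such padding, and [1] counts it as part of the node sizes. The theorem says that giving up a small fixed amount of it suffices to match the exact optimum. To our knowledge, no earlier polynomial-time algorithm has a guarantee of this kind for this problem. The second result, Theorem 6, shows that without such an allowance even a factor $n^{1-\varepsilon}$ is NP-hard to achieve.

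Several ingredients are borrowed. Comparing with the optimum for slightly larger objects is the shrinking model used for independent sets of rectangles [13, 14]. Shifted grids are due to Hochbaum and Maass [15], and we use them hierarchically and with constantly many shifts, as in [16, 17]. Distributing objects top-down under area capacities is standard in VLSI placement [18]. We also use shelf packing [19], a discrete form of McCann's displacement interpolation [20], and integer programming in fixed dimension [21]. The new step is to optimize every length scale independently, always from the initial positions, and to merge the results at no further cost.

## 2 Background

Each node $v\in V$, where $|V|=n$, is an axis-parallel rectangle with width $w_v>0$, height $h_v>0$ and initial centre $p_v$. Centres may coincide. We scale the drawing so that all sides are at most 1.

A placement gives each node a centre $q_v=(x_v,y_v)$ and has cost
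$$\phi(q)=\sum_v |q_v-p_v|^2 .$$
For $s\ge0$, it is an *$s$-layout* if all distinct $u,v$ satisfy
$$|x_u-x_v|\ge \tfrac12(w_u+w_v)+s\quad\text{or}\quad |y_u-y_v|\ge \tfrac12(h_u+h_v)+s .$$
Equivalently, the *$s$-boxes* are disjoint, where the $s$-box of $v$ is the open $(w_v+s)\times(h_v+s)$ rectangle centred at $q_v$. Let $\mathrm{OPT}_s$ be the least cost of an $s$-layout. The layout adjustment problem of [1, 3] asks for $\mathrm{OPT}_0$. Arithmetic operations, comparisons and floor take unit time.

*Example 1.* Take $n$ unit squares with centres $(i/2,0)$. Each overlaps at most two others, and the horizontal overlap is the smaller one. The method of [1] therefore imposes $x_i+1\le x_{i+1}$. The horizontal displacements then satisfy $\xi_j-\xi_i\ge (j-i)/2$ for $i<j$, so even with an exact solver the cost is at least
$$\frac1n\sum_{i<j}(\xi_j-\xi_i)^2\ge \frac{n^3-n}{48}.$$
Raising node $i$ by $2(i \bmod 4)$ gives a 1-layout of cost at most $36n$. By Theorem 5, our algorithm pays no more than this.

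Fix $\gamma\in(0,1]$ and put
$$g=1/\lceil 10/\gamma\rceil,\qquad \ell=20/g,\qquad N=(\ell+1)^2/g^2 .$$
We first round all widths and heights up to multiples of $g$. There are then at most $g^{-2}$ *shapes*, with sides in $[g,1]$. Write $\mathrm{opt}_s$ for the least cost of an $s$-layout of the rounded nodes. A 0-layout of the rounded nodes is a 0-layout of the given ones, and since $5g\le\gamma$,
$$\mathrm{opt}_{4g}\le \mathrm{OPT}_\gamma. \tag{1}$$

The algorithm and its analysis use the rounded nodes. The *area* of $v$ is $w_vh_v\le1$. A node is *isolated* if initially its 0-box meets no other 0-box.

Figure 1 outlines the algorithm. The integer $T$ is a large constant depending only on $\gamma$, fixed in the proof of Theorem 5.

```
procedure adjust(V, γ)
  round all sides up to multiples of g
  for each α in {0,…,T⁴−1} and β in {0,…,T} do
      q[α,β] := combine(generate_plans(V, α, β))
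  return the cheapest q[α,β]
```
**Fig. 1.** The layout adjustment algorithm

## 3 Generating Local Plans

The parameter $\alpha$ selects the scales of a hierarchy of grids, and $\beta$ selects its position. Let
$$K=T^{2T^4},\qquad L_j=\ell\,T^{2\alpha+1}K^j,\qquad U_j=(1-g/2)L_j^2\qquad(j\ge0).$$
Let $J=O(\log n)$ be the least index with $U_J\ge n$. All grids have their origin at $\frac{\beta L_J}{T+1}(1,1)$ and consist of half-open squares.

For $0\le j\le J$, the squares of side $L_j$ are the *cells of level $j$*. The squares of side $\ell$ are the *tiles*. A cell of level $j\ge1$ consists of $K^2$ *children* of level $j-1$, and every cell is a union of tiles. A node $v$ is a *native* of each cell that contains $p_v$.

Every cell makes a *plan* for its natives, without regard to any other cell. A plan may *release* a node at a fixed price, which will pay for placing that node anywhere in the cell.

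**Plans of level 0.** A plan for a cell $Q$ of level 0 keeps some natives and releases the others. Each kept node gets a position $q_v\in Q\cap(p_v+\frac g2\mathbb Z^2)$, subject to two conditions:

- The kept nodes form a $g$-layout.
- Each kept node either is *inner*, meaning that $q_v$ is at distance at least 1 from the boundary of $Q$, or is isolated and has $q_v=p_v$.

A kept node has price $|q_v-p_v|^2$, and a released node has price $(NL_0)^2$. The *value* of a plan is the sum of its prices.

By Lemma 1 in Appendix A, a plan keeps at most $N_0=N(L_0/\ell)^2$ nodes. If $Q$ has more than $2N_0$ natives, we release them all. Otherwise we find a plan of least value by enumeration.

**Plans of level $j\ge1$.** These plans distribute area and do not choose positions. Put $b=L_{j-1}$. Each native receives one of three instructions:

- It *stays* in its home child, the one containing $p_v$, at price 0.
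- It is *sent* to another child, at price $(\Delta+Nb)^2$. Here $\Delta$ is the distance between the centres of the two children, rounded up to a multiple of $b$.
- It is *released*, at price $(NL_j)^2$.

For each child, the nodes that stay in it or are sent to it must have total area at most $U_{j-1}$. We find a plan of least value.

The procedure *generate_plans* computes these plans for all cells that have natives. Let $\mathit{value}(\alpha,\beta)$ be the sum of their values over all levels.

**Theorem 1.** *For fixed $g$ and $T$, generate_plans takes $O(n\log n)$ time.*

*Proof.* In Appendix B.

There are $O(\log n)$ levels, and each ignores the others. Nevertheless, together they pay little more than one optimal layout.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a $T_0$, polynomial in $1/(g\varepsilon)$, such that for $T\ge T_0$ the mean of $\mathit{value}(\alpha,\beta)$ over all pairs $(\alpha,\beta)$ is at most $(1+2\varepsilon)\,\mathrm{opt}_{3g}$.*

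*Proof.* In Appendix B.

## 4 Combining the Plans

Plans of different levels may disagree about a node. The procedure *combine*, shown in Figure 2, gives priority to the highest level that sends or releases it. Until that happens the node is *anchored*. Afterwards it is *floating*, and it goes wherever there is room in the cell it has been given.

The last step uses two routines from Appendix A. Shelf packing (Lemma 2) places nodes of small enough total area in a square. Repacking (Lemma 3) gives up some padding to make room for one additional node in a tile.

```
procedure combine(plans)
  every node is anchored, and resides in its native cell of level J
  for j := J down to 1 do
      for each cell Q of level j that has residents do
          for each anchored resident v, following the plan of Q, do
              if v stays then v resides in its home child
              if v is sent to Q′ then v resides in Q′ and becomes floating
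              if v is released then v becomes floating
          for each resident v of Q not yet given to a child do
              v resides in a child whose residents have least total area
  for each cell Q of level 0 that has residents do
      anchored residents released by the plan of Q become floating
      put the remaining anchored residents at their planned positions
      if Q has at most as many floating residents as tiles then
          give them distinct tiles and repack (Lemma 3, with s = 0)
      else
          shelf pack all residents in the concentric square of side L₀ − 2
```
**Fig. 2.** Turning the plans into a layout

**Theorem 3.** *For fixed $g$ and $T\ge2$, combine takes $O(n\log n)$ time and returns a 0-layout of cost at most $\mathit{value}(\alpha,\beta)$.*

*Proof.* In Appendix B.

## 5 Results

Theorems 1–3 already give an approximation scheme against the padded optimum. We can remove its factor $1+2\varepsilon$, because reducing the padding always saves a fixed fraction of the cost, however far the nodes travel.

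**Theorem 4.** *There is a $c>0$, depending only on $g$ and with $1/c$ polynomial in $1/g$, such that $\mathrm{opt}_{3g}\le(1-c)\,\mathrm{opt}_{4g}$ on every input.*

*Proof.* In Appendix B.

**Theorem 5 (main theorem).** *Fix $\gamma\in(0,1]$. Given any $n$ rectangles with sides at most 1, in any initial positions, the deterministic procedure adjust takes $O(n\log n)$ time and returns an overlap-free layout $q$ with*
$$\phi(q)\le \mathrm{OPT}_\gamma .$$

*Proof.* Choose $T$ as in Theorem 2 with $\varepsilon=c/2$. There are constantly many pairs $(\alpha,\beta)$, so Theorems 1 and 3 give the running time and the absence of overlap. By Theorems 2–4 and (1), the cheapest layout found has cost at most
$$(1+c)\,\mathrm{opt}_{3g}\le(1+c)(1-c)\,\mathrm{opt}_{4g}\le\mathrm{OPT}_\gamma. \qquad\square$$

Since $T$ is polynomial in $1/\gamma$, both $K$ and $L_0$ are exponential in a power of $1/\gamma$. Computing the plans adds one more exponential to the hidden constant.

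Most of the padding can be retained. For fixed $0\le\gamma'<\gamma$, enlarge each side by $\gamma'$, divide all lengths by $1+\gamma'$, and apply Theorem 5 with parameter $(\gamma-\gamma')/(1+\gamma')$. This gives a $\gamma'$-layout of cost at most $\mathrm{OPT}_\gamma$.

Comparison with the unpadded optimum is intractable, even under the bounded overlap assumption of [1].

**Theorem 6.** *For every fixed $\varepsilon>0$, it is NP-hard to find an overlap-free layout of cost at most $n^{1-\varepsilon}\,\mathrm{OPT}_0$. This holds even if, before scaling, all sides lie in $[1,9]$, and each node overlaps at most two others.*

*Proof.* In Appendix B.

## 6 Conclusion

Overlap can be removed in $O(n\log n)$ time with no bound on the initial overlap, and with no more displacement than the best slightly padded layout needs. Unless P = NP, no comparable guarantee holds against the unpadded optimum.

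Three limitations remain. The gap is measured against the largest side, so the guarantee is most informative when nodes have comparable sizes. We have not proved a version in which each node is padded in proportion to its own size. The algorithm does not preserve the orthogonal ordering. Finally, its constants rule out direct use, and we have not implemented it.

# APPENDIX

## A Packing and repacking

We use two elementary facts throughout. First,
$$(x+y)^2\le(1+\varepsilon)x^2+(2/\varepsilon)y^2\qquad(0<\varepsilon\le1). \tag{2}$$
Second, changing each coordinate of an $(s+g)$-layout by at most $g/2$ gives an $s$-layout.

**Lemma 1.** *In a 0-layout, an axis-parallel $a\times a'$ rectangle contains at most $(a+1)(a'+1)/g^2$ centres. In particular, a tile contains at most $N$. In an $s$-layout with $s\le1$, the $s$-boxes centred in an axis-parallel square of side $a$ have total area at most $(a+2)^2$.*

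*Proof.* The 0-boxes in question are disjoint, have area at least $g^2$ each, and lie in an $(a+1)\times(a'+1)$ rectangle. The $s$-boxes are disjoint and have sides at most 2, so they lie in a square of side $a+2$. $\square$

**Lemma 2 (shelf packing, after [19]).** *Let $a>2$. Rectangles with sides at most 2 and total area at most $(a-2)^2$ can be packed without rotation in a square of side $a$, in linear time after sorting.*

*Proof.* Sort by non-increasing height and fill shelves from left to right. Open a new shelf whenever the next rectangle does not fit. Let $H_i$ be the height of shelf $i$. Every shelf except the last is filled to width more than $a-2$, so it contains area at least $(a-2)H_{i+1}$. Hence $\sum_{i\ge2}H_i\le a-2$. Also $H_1\le2$. $\square$

**Lemma 3 (repacking).** *Let $0\le s\le3g$. Suppose we have an $(s+g)$-layout of a set $W$ of nodes, and some further nodes, called guests, assigned to distinct tiles. Then $W$ and the guests have an $s$-layout in which:*

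1. *nodes of $W$ centred in tiles without a guest do not move;*
2. *each guest, and the at most $N$ nodes of $W$ centred in its tile, have their $s$-boxes inside that tile, at distance at least 1 from its boundary.*

*Proof.* Consider a tile with a guest. An $(s+g)$-box has sides at most 2, so passing to the $s$-box multiplies each side by at most $1-g/2$. By Lemma 1 and $g\ell=20$, the $s$-boxes to be placed, including that of the guest, have total area at most
$$(1-g/2)^2(\ell+2)^2+4\le(\ell-8)^2+4\le(\ell-4)^2 .$$
By Lemma 2 they fit in the concentric square of side $\ell-2$. An $s$-box centred outside the tile extends at most 1 from its centre in each coordinate, so it misses that square. $\square$

## B Proofs

### Proof of Theorem 1

To find the isolated nodes, sort the nodes into half-open grid squares of side $g$. Two nodes in the same square overlap. A node that is alone in its square is compared with all nodes in the $O(g^{-2})$ squares within distance 1 in each coordinate, which are located by binary search. Each square is scanned $O(g^{-2})$ times, so this takes $O(n\log n)$ time.

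Sort the nodes by their cell of level $J$. Splitting each group among the $K^2$ children then gives the natives of all cells in $O(n)$ time per level.

At level 0, enumeration is used only for constantly many natives, each with constantly many options. This level therefore takes $O(n)$ time.

Now consider a cell of level $j\ge1$ with $n_Q$ natives. Natives with the same shape and home child are interchangeable. A best plan is thus given by an integer program with one variable for each combination of shape, home child and instruction. The number of variables and constraints is constant. Divide the prices by $b^2$ and the areas by $g^2$, and replace the capacity by $\lfloor\min(U_{j-1},n_Q)/g^2\rfloor$. All data are now integers of magnitude $O(n_Q)$.

Kannan's sharpening of Lenstra's theorem [21] solves an integer program with $t$ variables and encoding length $B$ in time $t^{O(t)}B^{O(1)}$. Here this is $\log^{O(1)}(n_Q+2)=O(n_Q)$. So each of the $O(\log n)$ levels takes $O(n)$ time. $\square$

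### Proof of Theorem 2

Put $A=600\ell^2/g^2$ and assume $T\ge2A$. Choose $\alpha$ and $\beta$ independently and uniformly. Let $z$ be an optimal $3g$-layout, and write
$$\Phi=\phi(z),\qquad d_v=|z_v-p_v|,\qquad r_v=d_v+2 .$$

We construct from $z$ a comparison plan for every cell. The plan chosen by the algorithm has no greater value, provided we double the release price in the comparison plans of level 0. Indeed, the algorithm's plan is optimal except in a cell of level 0 with more than $2N_0$ natives, and there every plan releases more than half of them.

**Step 1: classifying the nodes.** The *level* $j(v)$ of a node is the least $j\ge0$ with $d_v\le L_j/T$. It may exceed $J$, and it does not depend on $\beta$. Since $L_0/T\ge2$, we have
$$r_v\le 2L_{j(v)}/T. \tag{3}$$

Call $v$ *quiet* if it is isolated and $d_v<g/2$. Call $v$ *cut* if it is not quiet, $j(v)\le J$, and $p_v$ is within distance $r_v$ of the boundary of its native cell of level $j(v)$. Let $b_v=L_{j(v)-1}$ if $j(v)\ge1$, and $b_v=0$ otherwise. We claim that
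$$\mathbb E\sum_v b_v^2\le \frac{2\Phi}{T^2},\qquad \mathbb E\sum_{v\text{ cut}}r_v^2\le\frac{10^4\,\Phi}{g^4T}. \tag{4}$$

For the first bound, $b_v<Td_v$ whenever $b_v>0$. The interval $(d_v/T,\,Td_v)$ contains at most one number $\ell T^{2i+1}$ with $i$ an integer. If $b_v$ equals that number, then $\alpha\equiv i \pmod{T^4}$. Thus $b_v>d_v/T$ has probability at most $T^{-4}$, and $\mathbb E\,b_v^2\le 2d_v^2/T^2$.

For the second bound, fix $\alpha$ and suppose $j=j(v)\le J$. The grid lines of level $j$ have coordinates
$$\frac{L_j}{T+1}\bigl(\beta K^{J-j}+i(T+1)\bigr),\qquad i\in\mathbb Z .$$
As $K$ is coprime to $T+1$, each multiple of $L_j/(T+1)$ occurs for exactly one $\beta$. By (3), at most five such multiples lie within $r_v$ of a given coordinate of $p_v$. Hence $v$ is cut with probability at most $10/T$.

It remains to show that the sum of $r_v^2$ over the nodes that are not quiet is at most $10^3\Phi/g^4$. If $d_v\ge g/2$, then $r_v^2\le25d_v^2/g^2$. Any other node $v$ that is not quiet has $r_v^2\le9$ and initially overlaps some node $u$. Then $d_u\ge g/2$, since otherwise their $g$-boxes would overlap in $z$. Also $z_v$ lies in the square of side 4 centred at $p_u$. By Lemma 1, at most $25/g^2$ nodes $v$ are charged to one $u$, and they contribute at most $225/g^2\le900d_u^2/g^4$. This proves (4).

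**Step 2: finding room for the cut nodes.** Let $Q$ be a cell of level $j$. We assign distinct tiles of $Q$ to its cut natives of level $j$, so that the tile of $v$ lies entirely within $L_\infty$-distance $Ar_v$ of $p_v$.

Process these nodes in non-decreasing order of $r_v$. For the current node put $\rho=Ar_v$. Then $4\ell\le\rho\le L_j$, by (3) and $T\ge2A$. The part of $Q$ within $L_\infty$-distance $\rho$ of $p_v$ contains a square of side $\rho$. It therefore contains at least $(\rho/\ell-2)^2\ge\rho^2/(4\ell^2)$ tiles.

Suppose an earlier node $u$ has taken one of them. Then $p_u$ is within $L_\infty$-distance $2\rho$ of $p_v$, so $z_u$ is within $3\rho$. As $u$ is cut, $z_u$ is also within $2r_v$ of one of the four lines bounding $Q$. Thus $z_u$ lies in one of four rectangles with sides $6\rho$ and $4r_v$. By Lemma 1, the number of such $u$ is at most
$$\frac{4(6\rho+1)(4r_v+1)}{g^2}\le\frac{140\rho r_v}{g^2}=\frac{140}{600}\cdot\frac{\rho^2}{\ell^2}<\frac{\rho^2}{4\ell^2}.$$
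So a free tile remains for $v$.

**Step 3: comparison plans of level $j\ge1$.** Let $Q$ have level $j$, and put $b=L_{j-1}$. Natives with $j(v)<j$ stay, and natives with $j(v)>j$ are released.

A native with $j(v)=j$ has $d_v>b/T\ge2$, so it is not quiet. If it is not cut, then $z_v\in Q$, and we assign it to the child containing $z_v$. If it is cut, we assign it to the child containing its tile from Step 2. It stays if this is its home child, and is sent otherwise.

We check the capacity of a child. Apart from the cut nodes of level $j$, every node assigned to the child has $z_v$ within $b/T$ of it. A $g$-box has at least $(1+g)^2$ times the area of its node. By Lemma 1, these nodes have total area at most
$$\frac{(b+2b/T+2)^2}{(1+g)^2}\le\frac{(1+g/4)^2}{(1+g)^2}\,b^2\le(1-g)b^2,$$
where we used $2\le b/T$, $3/T\le g/4$ and $g\le1/10$. The cut nodes of level $j$ have distinct tiles, so they add area at most $(b/\ell)^2\le gb^2/2$. The total is at most $U_{j-1}$, as required.

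**Step 4: comparison plans of level 0.** Let $Q$ have level 0. Release the natives with $j(v)>0$. Let $W$ consist of the natives of level 0 that are not cut, placed as in $z$. Apply Lemma 3 with $s=2g$, taking the cut natives of level 0 as guests in their tiles from Step 2. Then round each coordinate of each displacement towards zero to a multiple of $g/2$. This gives a $g$-layout, and the rounding increases no displacement.

The resulting positions are permitted:

- A repacked node, whether or not it is a guest, has its centre at least $1+g$ inside a tile of $Q$ before rounding. It is therefore inner afterwards.
- A quiet node that was not repacked is isolated and returns to $p_v$.
- Any other node is neither quiet nor cut. It starts more than $d_v+2$ from the boundary of $Q$ and moves at most $d_v$, so it is inner.

**Step 5: adding the prices.** A node of level 0 pays only at level 0. If it is cut, it pays at most $2A^2r_v^2$. Otherwise it pays at most $d_v^2$, unless it is repacked, when by (2) it pays at most
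$$(d_v+2\ell)^2\le(1+\varepsilon)d_v^2+8\ell^2/\varepsilon .$$
Each guest causes at most $N$ other nodes to be repacked, and we charge their terms $8\ell^2/\varepsilon$ to that guest.

Now let $j(v)\ge1$. Put $D_v=3Ad_v$ if $v$ is cut, and $D_v=d_v$ otherwise. The child assigned to $v$ at level $j(v)$ contains a point within $D_v$ of $p_v$; for a cut node this uses $\sqrt2Ar_v\le3Ad_v$. So $\Delta\le D_v+3b_v$. At higher levels $v$ pays nothing. At lower levels it pays at most $2\sum_{i<j(v)}(NL_i)^2\le4N^2b_v^2$, including the doubling at level 0. Its total is at most
$$(D_v+(N+3)b_v)^2+4N^2b_v^2\le(D_v+4Nb_v)^2\le(1+\varepsilon)D_v^2+32N^2b_v^2/\varepsilon .$$
If $j(v)>J$, only release prices occur and the same bound holds.

Since $r_v\ge\max(d_v,2)$, there is a constant $C$, polynomial in $1/g$ and independent of $T$ and $\varepsilon$, such that
$$\mathit{value}(\alpha,\beta)\le(1+\varepsilon)\Phi+\frac C\varepsilon\Bigl(\sum_{v\text{ cut}}r_v^2+\sum_v b_v^2\Bigr).$$
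By (4), the last term has mean at most $\varepsilon\Phi$ once $T\ge 2\cdot10^4\,C/(g^4\varepsilon^2)$. $\square$

### Proof of Theorem 3

**Capacities.** Anchored residents of a cell are always natives of it. We show that the residents of each cell of level $j$ have area at most $U_j+2$. At level $J$ this holds because $U_J\ge n$.

Suppose it holds for a cell $Q$ of level $j\ge1$. The residents that stay or are sent contribute at most $U_{j-1}$ to each child. When any other resident is placed, the least loaded child holds area at most $(U_j+2)/K^2\le U_{j-1}+1$. Afterwards it holds at most $U_{j-1}+2$.

As $gL_0\ge20$, we have $U_0+2\le(L_0-4)^2$. So Lemma 2 applies whenever *combine* shelf packs a whole cell.

**No overlap.** Within a cell of level 0, this follows from Lemmas 2 and 3. Every node ends with its centre in the cell where it resides, and is either inner or an isolated node at its initial position. Consider two nodes in different cells. If one is inner, their centres differ by at least 1 in some coordinate, so they do not overlap. Otherwise both are isolated and unmoved.

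**Cost.** Suppose a cell $Q$ of level 0 has $f$ floating residents. At most $Nf$ anchored residents leave their planned positions. In the first branch this follows from Lemma 3. In the second, there are at most $N$ anchored residents per tile and fewer than $f$ tiles. Each disturbed node starts and ends in $Q$, so it costs at most $2L_0^2$. We cover these costs by charging $2NL_0^2$ to each floating node.

A node that became floating by release at level $j$ ends in its native cell of that level. Its cost plus its charge is at most $2L_j^2+2NL_0^2\le(NL_j)^2$.

A node that became floating by being sent ends in the target child, of side $b\ge L_0$. Its cost plus its charge is at most $(\Delta+2b)^2+2Nb^2\le(\Delta+Nb)^2$.

In both cases the bound is the node's price in the plan that made it floating. An undisturbed anchored node costs exactly its price at level 0. So the total cost is at most $\mathit{value}(\alpha,\beta)$.

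**Time.** Each node takes $O(K^2)=O(1)$ time per level. All the packing takes $O(n\log n)$ time. $\square$

### Proof of Theorem 4

Let $z$ be an optimal $4g$-layout. Put $\Phi=\phi(z)$ and $d_v=|z_v-p_v|$, and let $m_v=(p_v+z_v)/2$ be the midpoint of the move of $v$. Fix any grid of tiles.

We first show that midpoints cannot concentrate. Two nodes of the same shape can exchange positions, so optimality gives $\langle z_u-z_v,\,p_u-p_v\rangle\ge0$. Therefore
$$|z_u-z_v|\le|(z_u-z_v)+(p_u-p_v)|=2|m_u-m_v| .$$
Nodes of one shape with midpoints in one tile thus have their positions in a square of side $6\ell$. By Lemma 1, a tile contains at most $H=(6\ell+1)^2/g^4$ midpoints in all. Put
$$\theta=\frac1{8H},\qquad D=\sqrt{32(N+1)\ell^2/\theta},\qquad c=\min\Bigl(\theta,\frac g{4D}\Bigr).$$

*Case 1: the nodes with $d_v\le D$ contribute at least $\Phi/2$.* Move each of them towards $p_v$ by the fraction $g/(2D)$ of its displacement. No node moves more than $g/2$, so this gives a $3g$-layout. The saving is at least $g\Phi/(4D)$.

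*Case 2: the nodes with $d_v>D$ contribute at least $\Phi/2$.* In each tile containing midpoints of such nodes, select one of them with largest $d_v$. Let $S$ be the set selected. Then $\Psi=\sum_{v\in S}d_v^2$ satisfies $\Psi\ge\Phi/(2H)$ and $\Psi\ge|S|D^2$.

Apply Lemma 3 with $s=3g$ and $W=V\setminus S$, making each node of $S$ a guest in the tile of its midpoint. A guest now has displacement at most $d_v/2+2\ell$. At most $N|S|$ other nodes are repacked, each to displacement at most $d_v+2\ell$. By (2), the resulting $3g$-layout costs at most
$$(1+\theta)\bigl(\Phi-\tfrac34\Psi\bigr)+|S|(N+1)\frac{8\ell^2}{\theta}\le(1+\theta)\Phi-\tfrac34\Psi+\tfrac14\Psi\le(1-\theta)\Phi. \qquad\square$$

### Proof of Theorem 6

Sizes are neither scaled nor rounded in this proof. Döcker [22, Theorem 1] proved that satisfiability is NP-complete for formulas of the following form. Each clause has three distinct variables, all unnegated or all negated. Each variable occurs exactly twice unnegated and twice negated. Take such a formula with $t$ variables. Let $M\ge t$ be an integer, chosen below, and put $\delta=1/(4M)$.

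**Construction.** Number the columns $1,\dots,k$: first one for each positive clause, then a *hub column*, then one for each negative clause. Number the rows $1,\dots,2t$. Variable $i$ owns rows $2i-1$ and $2i$. Allot one of its positive occurrences and one of its negative occurrences to each of these rows.

The *site* $(a,b)$ is the square $[5a,5a+4]\times[5b,5b+4]$. Row $b$ uses the sites with $1-M\le a\le k+M$. Clause column $a$ uses those with $1-M\le b\le2t+M$. The $M$ sites at either end of a row or clause column form a *tail*. The nodes are as follows.

- Each occurrence gives a *switch*, at the site where its row meets its clause column. A switch consists of two $2\times2$ nodes: first the lower left quarter of the site, and second the upper right quarter.
- In the hub column, the two sites of each variable are covered by a single $4\times9$ node, its *hub*.
- Every other site in use is one node.
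- Consecutive sites of a row are joined by a *link* $[5a+4,5a+5]\times[5b+1,5b+3]$. Consecutive sites of a clause column are joined by a link $[5a+1,5a+3]\times[5b+4,5b+5]$.

Finally, in each row extend the link between sites 0 and 1 by $\delta$ to the right. In each clause column extend the link between sites 0 and 1 by $\delta$ upwards. These extensions create the only overlaps. All sides lie in $[1,9]$, and each node overlaps at most two others.

A *horizontal chain* runs from left to right along either row of a variable to its hub, and continues along either of its rows. A *vertical chain* runs up a clause column. Chains visit the two nodes of a switch in order. Two nodes that are not consecutive on any chain have a horizontal or vertical gap of at least $1-\delta\ge3/4$. Consecutive nodes, other than the two of a switch, share a length of at least 1 across the direction of their chain.

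Consequently, if all displacements $(\xi_v,\eta_v)$ have coordinates in $[-\frac14,\frac14]$, the layout is overlap-free exactly when the following hold.

1. If $v$ directly follows $u$ on a horizontal chain and they do not form a switch, then $\xi_v\ge\xi_u$. If $u$ is an extended link, then $\xi_v\ge\xi_u+\delta$.
2. The same conditions hold for $\eta$ on vertical chains.
3. For a switch $(u,v)$, we have $\xi_v\ge\xi_u$ or $\eta_v\ge\eta_u$.

Say that a switch *breaks its row* if $\xi_v<\xi_u$, and *breaks its column* if $\eta_v<\eta_u$. Condition 3 says that it cannot do both.

**A satisfying assignment gives cost $O(t^2\delta^2)$.** Each row has exactly one switch whose literal is false. Move right by $\delta$ all nodes of the row from site 1 through the first node of that switch. The two rows of a variable agree on whether its hub moves. In each clause column, choose a switch whose literal is true. Move up by $\delta$ all nodes of the column from site 1 through the first node of that switch.

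Rows break only at false literals and columns only at true ones, so conditions 1–3 hold. Only $O(t^2)$ nodes move.

**Cost below $M\delta^2/4$ gives a satisfying assignment.** In such a layout every displacement is below $1/4$, and every tail contains a node with displacement below $\delta/2$. Along an unbroken chain, the relevant coordinate of the displacement would grow by at least $\delta$ between these two tail nodes, which is impossible. So every chain is broken.

Each pair of a positive and a negative switch of a variable lies on a horizontal chain with no other switch. Hence both positive switches break their rows, or both negative switches do. Make the variable false in the first case and true otherwise. Every switch with a false literal then breaks its row. Each clause has a switch that breaks its column. That switch does not break its row, so its literal is true.

**The gap.** Choose an integer $\kappa$ with $(\kappa+1)(1-\varepsilon)<\kappa-2$, and put $M=t^\kappa$. The construction takes polynomial time and has $n=O(t^{\kappa+1})$ nodes. The lower bound for unsatisfiable formulas exceeds the upper bound for satisfiable ones by a factor $\Omega(t^{\kappa-2})$. This is more than $n^{1-\varepsilon}$ for all large $t$, so an approximation within that factor would decide satisfiability. $\square$
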